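# A SHARP CRITERION ON REGULAR STEP SIZES FOR STRONG CONVERGENCE OF THE LINEAR PROXIMAL POINT ALGORITHM IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the process $x_n=(J+r_nA)^{-1}Jx_{n-1}$ for a maximal monotone operator $A$ with linear graph. In a Hilbert space it converges strongly whenever $\inf r_n>0$, with no anchor and no additional projection. We show that this fails in every infinite-dimensional $L^p$ space, $1<p<\infty$, $p\ne2$. If $r_n$ is nondecreasing and $\theta_n=r_n/(r_1+\dots+r_n)$ is nonincreasing, then strong convergence holds in such a space for all linear $A$ and all $x_0$ if and only if $\sum\theta_n^2=\infty$. For a uniformly convex and uniformly smooth space $Z$, constant steps always give strong convergence in $\ell^2(Z)$ if and only if $Z$ is a Hilbert space. The operators in the counterexamples may be unbounded. For $p>2$ we also obtain a counterexample given by a continuous equilibrium problem on a closed subspace.

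*Mathematics Subject Classification.* 47H05, 47J25, 46B20.

*Key words and phrases.* Proximal point algorithm; linear monotone operator; strong convergence; equilibrium problem; Halpern-type iteration.

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and let $A\subset E\times E^*$ be maximal monotone. We call $A$ *linear* if its graph is a linear subspace, and *odd* if its graph is symmetric about the origin. The resolvents $J_r=(J+rA)^{-1}J$ are basic examples of closed relatively quasi-nonexpansive mappings when $A^{-1}0\neq\emptyset$. They define the proximal point algorithm
$$x_0\in E,\qquad x_n=J_{r_n}x_{n-1},\quad n\ge1. \tag{1.1}$$

Suppose that $A^{-1}0\ne\emptyset$ and $\inf r_n>0$. Rockafellar [13] proved that (1.1) converges weakly in a Hilbert space. Kamimura, Kohsaka and Takahashi [10] extended this to spaces in which $J$ is weakly sequentially continuous. Güler [8] showed that strong convergence can fail for a nonlinear operator in a Hilbert space; see [3] for a recent related example.

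Two remedies are in common use. One is Halpern's anchor [9, 12], with weights such that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The other is an additional projection. Cholamjiak and Suantai [7] asked for strong convergence without the second condition on $\alpha_n$, and for the passage from Hilbert to Banach spaces. For the resolvents $T_r$ of an equilibrium problem on $C$ and closed relatively quasi-nonexpansive mappings $T_i$, they obtained both with the process
$$\begin{cases}u_{n,i}=T_{r_n}J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)JT_ix_n\big),\\ C_{n+1}=\{z\in C_n:\sup_i\phi(z,u_{n,i})\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1,\end{cases}\tag{1.2}$$
where $C_1=C$, $\alpha_n\to0$ and $\inf r_n>0$. If $T_i=I$, $\alpha_n=0$ and the projection is omitted, what remains is (1.1) for the equilibrium problem.

For linear problems in a Hilbert space neither remedy is needed, since (1.1) itself converges strongly. This is classical; see Bruck and Reich [6], Brézis and Lions [4], and Remark 3.4. Iterated generalized projections onto subspaces of Banach spaces are studied in [2], but to our knowledge the following question has not been settled.

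**Question 1.** Does (1.1) converge strongly for linear operators in $L^p$, or is the additional step in (1.2) needed even for linear problems?

We show that (1.1) can diverge, already with constant steps. The step sizes are then the only parameters left.

**Question 2.** Which step sizes make the additional step unnecessary?

Put $t_n=r_1+\dots+r_n$ and $\theta_n=r_n/t_n$. We consider the regularity condition

**(R)** $\{r_n\}\subset(0,\infty)$ is nondecreasing and $\{\theta_n\}$ is nonincreasing.

Every nondecreasing log-concave sequence satisfies (R), because $1/\theta_n=\sum_{j<n}r_{n-j}/r_n$. Under (R), in every infinite-dimensional $L^p$ with $1<p<\infty$ and $p\neq2$, the answer to Question 2 is exactly $\sum\theta_n^2=\infty$. So the steps $r_n=n^\gamma$ fail for every $\gamma\geq 0$, and the steps $r_n=\exp(n^\beta)$, $0\le\beta\le1$, work precisely when $\beta\ge1/2$.

**Question 3.** Can the failure occur for norms arbitrarily close to a Hilbert norm?

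It can. We prove that it occurs in $\ell^2(Z)$ for every uniformly convex and uniformly smooth $Z$ that is not isometric to a Hilbert space.

We prescribe the iterates first and find the operator afterwards, as in the interpolation approach of [14]. The only requirement is that one quadratic form be nonnegative, and this form is additive over $\ell^q$-sums. One summand samples a motion of constant norm that escapes to infinity with speed of order $1/t$. A second summand compensates for the sampling error, at a total cost of order $\sum\theta_n^2$. Both are built from the nonlinearity of the duality mapping. The positive result adapts the symmetry argument of Bruck [5] and Bruck and Reich [6].

## 2. Preliminaries and lemmas

Throughout, $E$ is uniformly convex and uniformly smooth, so $J$ is uniformly continuous on bounded sets. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ is the unique $z\in C$ with $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in C$; see [1]. The iterate $x_n$ in (1.1) is the unique point with
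$$(Jx_{n-1}-Jx_n)/r_n\in Ax_n .\tag{2.1}$$

The space $E$ is *2-uniformly convex* if its modulus of convexity is at least $c\varepsilon^2$ for some $c>0$. It is *2-uniformly smooth* if $E^*$ is 2-uniformly convex. Each $L^p$, $1<p<\infty$, has one of these properties.

**Lemma 2.1** (Kamimura and Takahashi [11]). *If $\{x_n\},\{y_n\}$ are bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2** (Xu [17]). *If $E$ is 2-uniformly convex, then $\phi(x,y)\ge c\|x-y\|^2$ for some $c>0$. Dually, if $E$ is 2-uniformly smooth, then $\phi(x,y)\ge c\|Jx-Jy\|^2$.*

**Lemma 2.3** (Richter; see [15, Theorem 1.24]). *Given finitely many integrable real functions on a measure space, there is a finite nonnegative combination of point masses that gives each of them the same integral.*

**Lemma 2.4** (well known). *Every monotone linear subspace of $E\times E^*$ is contained in a linear maximal monotone operator.*

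*Proof.* By Zorn's lemma, enlarge it to a subspace $A$ that is maximal among monotone linear subspaces. If $(x,x^*)$ is monotonically related to $A$, then $A+\mathbb R(x,x^*)$ is monotone by homogeneity. Hence $(x,x^*)\in A$. $\square$

For the rest of this section, $1<q<\infty$ and $Z\neq\{0\}$ is a finite-dimensional smooth strictly convex space, where *either $q\ne2$ or $Z$ is not Euclidean*. Let $\Psi z=\|z\|^{q-2}Jz$ be the gradient of $\|z\|^q/q$. The same formula on an $\ell^q$-sum of copies of $Z$ acts coordinatewise. The map $\Psi$ is an odd homeomorphism of $Z$ onto $Z^*$. It is *not linear*, for otherwise $q=2$ and $\|z\|^2=\langle z,\Psi z\rangle$ would be a quadratic form.

Let $\mathcal K$ be the set of functions
$$g(\tau)=\int_\Omega\int_{\mathbb R}\langle a_\omega(u),\Psi a_\omega(u+\tau)\rangle\,du\,d\omega. \tag{2.2}$$
Here $\Omega$ is a $\sigma$-finite measure space, the jointly measurable functions $a_\omega:\mathbb R\to Z$ vanish outside a common bounded interval, and $g(0)=\iint\|a_\omega\|^q<\infty$.

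The set $\mathcal K$ is a convex cone, invariant under dilation and reflection of $\tau$. It is also invariant under multiplication by $\int\cos(\xi\tau)\,dm(\xi)$ for any finite positive measure $m$. To see this, replace $a_\omega(u)$ by $\cos(\xi u+\vartheta)a_\omega(u)$ and average over $\vartheta\in[0,2\pi]$. This multiplies $g$ by a fixed positive multiple of $\cos\xi\tau$.

**Lemma 2.5.** *There is a compactly supported $g\in\mathcal K\cap C^2(\mathbb R)$, of class $C^\infty$ on each closed half-line, such that $g(0)>0$ and $e^{-\tau/2}g'(\tau)$ is odd.*

*Proof.* Fix a nonzero smooth even function $\chi\ge0$ supported in $[-\frac18,\frac18]$, and let $h(\tau)=\int\chi(u)\chi(u+\tau)^{q-1}du$. Then $h\ge0$ is smooth, even and supported in $[-\frac14,\frac14]$, with $h(0)>0$. If the numbers $b_i$ are at least $\frac14$ apart, the function $a=\sum_i\chi(\cdot-b_i)z_i$ gives
$$\sum_{i,j}\langle z_i,\Psi z_j\rangle\,h(\tau-b_j+b_i)\in\mathcal K. \tag{2.3}$$
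We use (2.3) twice.

First, $\Psi$ is not additive, so there are $z_1,z_2,z_3$ with $\sum z_i=0$ and $\sum\Psi z_i\ne0$. After a small change of $z_1$ we have $\langle\sum z_i,\sum\Psi z_i\rangle<0$. Symmetrizing and dilating (2.3), we get a smooth even $g_1\in\mathcal K$ supported in $[-\frac14,\frac14]$ with $\int g_1<0$.

Second, there are $z,z'$ with $c:=\langle z,\Psi z'\rangle-\langle z',\Psi z\rangle\ne0$, since otherwise $\Psi$ would be linear. Apply (2.3) to the pairs $(z,z')$ and $(z',-z)$, each placed at $(0,b)$, and add. The result is
$$2(\|z\|^q+\|z'\|^q)h(\tau)+c\big(h(\tau-b)-h(\tau+b)\big).$$
Averaging over $b\in[\frac12,2]$, normalizing and reflecting, we find $h\pm o\in\mathcal K$, where $o$ is smooth, odd and has no zero in $[\frac12,2]$.

Put
$$k(\tau)=\int_{\mathbb R}\frac{\cos\xi\tau}{(1+\xi^2)^{3}}\,d\xi=\frac\pi8(3+3|\tau|+\tau^2)e^{-|\tau|}.$$
Let $f$ be smooth, odd and supported in $\{\frac12\le|\tau|\le2\}$, with $\|f\|_{C^6}$ below a sufficiently small constant. Then the even functions $k\pm f/o$ have nonnegative integrable Fourier transforms. Therefore
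$$hk+f=\tfrac12(h+o)(k+f/o)+\tfrac12(h-o)(k-f/o)\in\mathcal K. \tag{2.4}$$

Define $g_2(\tau)=\int_0^1\ell^2(hk)(\tau/\ell)\,d\ell$. This function is even, nonnegative and supported in $[-\frac14,\frac14]$, with $g_2(0)>0$. For $\tau>0$,
$$g_2(\tau)=\tau^3\int_\tau^\infty(hk)(u)u^{-4}du.$$
The Taylor expansion of $hk$ at $0+$ has no terms of degree 1 or 3. Hence $g_2$ is smooth on $[0,\infty)$ and $g_2'(0)=0$.

For small $\varepsilon>0$ choose $c_\varepsilon>0$ so that $g_e=g_2+c_\varepsilon g_1$ satisfies $\int g_e(\tau)\cosh^{-2}(\varepsilon\tau)\,d\tau=0$. The numbers $c_\varepsilon$ stay bounded as $\varepsilon\to0$. Put
$$g_o(\tau)=\int_0^\tau g_e'(u)\tanh(\varepsilon u)\,du .$$
This function is odd. Integration by parts and the choice of $c_\varepsilon$ show that it vanishes outside $[-\frac14,\frac14]$. Moreover, $|g_o^{(i)}(\tau)|\le K\varepsilon\tau^{3-i}$ for $\tau>0$ and $0\le i\le6$, with $K$ independent of $\varepsilon$.

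Take a smooth even $\zeta$ supported in $\{\frac12\le|u|\le2\}$ with $\int_0^\infty\zeta(u)\,du/u=1$. Set $f_\ell(u)=\ell^{-3}g_o(\ell u)\zeta(u)$. Then $\|f_\ell\|_{C^6}=O(\varepsilon)$ uniformly in $\ell\in(0,1]$, and
$$g_2(\tau)+g_o(\tau)=\int_0^1\ell^2(hk+f_\ell)(\tau/\ell)\,d\ell .$$
For small $\varepsilon$, the representations (2.4) are measurable in $\ell$ and have uniformly bounded supports. So this integral belongs to $\mathcal K$, and hence $g=g_e+g_o\in\mathcal K$.

The function $g$ has the stated regularity, $g(0)>0$, and $e^{-\varepsilon\tau}g'(\tau)=g_e'(\tau)/\cosh\varepsilon\tau$ is odd. Replacing $g(\tau)$ by $g(\tau/2\varepsilon)$ finishes the proof. $\square$

A *profile* is a sequence $z=(z_j)_{j\in\mathbb Z}$ in a finite $\ell^q$-sum of copies of $Z$ that equals some $z_+$ for all large $j$ and some $z_-$ for all large $-j$. Put $u_j=z_j-z_{j+1}$ and $v_k=\Psi z_{k-1}-\Psi z_k$, and define the even trigonometric polynomials
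$$D_i(\xi)=\frac{\sin(i+\frac12)\xi}{2\sin(\xi/2)}\quad(i\in\mathbb Z),\qquad S_z=\sum_{j,k}\langle u_j,v_k\rangle D_{j-k}.$$

**Lemma 2.6.** *There is a profile such that $\min S_z>0$ and $\langle z_+,v_k\rangle=0$ for every $k$.*

*Proof.* It suffices to obtain the first property. Indeed, given such a profile, put $c_k=\langle z_+,\Psi z_k-\Psi z_+\rangle$ and append the coordinate $(M^{q-1}-c_k/M)^{1/(q-1)}e$, where $\|e\|=1$ and $M$ is large. The new profile has the second property, and $S_z$ changes by $O(M^{-q})$.

The functions $S_z$ form a convex cone, by direct sums and scaling. Suppose that none is strictly positive. By the Hahn–Banach theorem, there is a probability measure $\sigma$ on $[0,\pi]$ with $\int S_z\,d\sigma\le0$ for every profile.

For real sequences $a,b$ with rapidly decreasing differences, put $\hat a(\xi)=\sum_j(a_j-a_{j+1})e^{ij\xi}$ and
$$S[a,b]=\sum_{j,k}(a_j-a_{j+1})(b_{k-1}-b_k)D_{j-k}=\frac{\operatorname{Im}\big(e^{-i\xi/2}\,\hat a\,\overline{\hat b}\,\big)}{2\sin(\xi/2)}.$$
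In particular,
$$S[b,b]=-\tfrac12|\hat b|^2,\qquad S[a,b]=\operatorname{Re}\Big(\overline{\hat b}\sum_ja_je^{i(j-1)\xi}\Big), \tag{2.5}$$
where the second formula requires $a$ itself to be rapidly decreasing.

For $e^*\in Z^*$ and a smooth compactly supported probability density $\varpi$ on $Z^*$, consider the smooth function
$$\Phi(t)=\int\langle\Psi^{-1}(\beta+te^*),e^*\rangle\,\varpi(\beta)\,d\beta.$$
We can arrange that $\Phi''(0)\ne0$. Otherwise all third distributional derivatives of the convex function whose gradient is $\Psi^{-1}$ would vanish, and $\Psi$ would be linear. Replacing $e^*$ by $-e^*$ if necessary, assume $\Phi''(0)<0$.

Apply the inequality for $\sigma$ to the profiles $z_j=\Psi^{-1}(\beta+b_je^*)$ and average over $\beta$. This gives
$$\int S[\Phi(b),b]\,d\sigma\le0 \tag{2.6}$$
for sequences $b$ that are eventually constant in both directions. By truncation and the bound $|D_i|\le|i|+\frac12$, it holds for all $b$ with rapidly decreasing differences.

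*We first show that $0\notin\operatorname{supp}\sigma$.* Let $H$ be smooth and even, nonincreasing on $[0,\infty)$, positive exactly on $(-1,1)$, with $H(0)=1$. Define the even Schwartz function $f$ by $\int f(u)e^{i\eta u}du=H(\eta)$, and let $U(u)=\int_u^\infty f$. Then
$$1-2U(u)=\frac2\pi\int_0^\infty H(t)\frac{\sin tu}{t}\,dt.$$
Since $(U(1-U))'=-f\cdot(1-2U)$, integration by parts gives
$$\Lambda(\eta):=\int U(1-U)\cos\eta u\,du=\frac1{\pi\eta}\int_0^\infty\frac{H(t)}t\big(H(\eta-t)-H(\eta+t)\big)\,dt.$$
This is positive for $0<\eta\le1$. Also $\Lambda(0)=-\frac2\pi\int_0^\infty H(t)H'(t)\,dt/t>0$.

Put $V_j=U((j-\frac12)/L)$ with $L\geq 1$. By Poisson summation,
$$\hat V(\xi)=H(L\xi)\,\frac{\sin(\xi/2)}{\xi/2}\qquad(0\le\xi\le\pi).$$
By Taylor's formula,
$$\Phi(\varepsilon V_j)=\Phi(0)+(\Phi(\varepsilon)-\Phi(0))V_j+\varepsilon^2V_j(1-V_j)\big(\tfrac12|\Phi''(0)|+O(\varepsilon)\big),$$
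uniformly in $j$ and $L$. Using (2.5) and Riemann sums, we obtain, uniformly for $0\le\xi\le1/L$,
$$S[\Phi(\varepsilon V),\varepsilon V](\xi)=\varepsilon\hat V(\xi)\Big[\varepsilon^2L\Big(\tfrac12|\Phi''(0)|\Lambda(L\xi)+O(\varepsilon)+o(1)\Big)+O(\varepsilon)\Big],$$
where $o(1)$ refers to $L\to\infty$. Fix $\varepsilon$ small and then $L$ large. The left side is then positive on $[0,1/L)$, and it vanishes on $[1/L,\pi]$ together with $\hat V$. By (2.6), $\sigma([0,1/L))=0$.

*Now let $\xi_0=\min\operatorname{supp}\sigma>0$.* Choose a real rapidly decreasing sequence $b$ whose Fourier series $\sum b_je^{ij\xi}$ is even, nonnegative, and positive exactly on $(-\xi_0,\xi_0)$ modulo $2\pi$. Then $\hat b=0$ on $\operatorname{supp}\sigma$. So (2.6), applied to $\varepsilon b+tb^2$, reads
$$t\int S[\Phi(\varepsilon b+tb^2),b^2]\,d\sigma\le0\qquad(\varepsilon,t\in\mathbb R).$$
Dividing by $t$ and letting $t\to0\pm$ gives $\int S[\Phi(\varepsilon b),b^2]\,d\sigma=0$. Differentiate twice at $\varepsilon=0$ and use (2.5). We get $\int|\widehat{b^2}|^2d\sigma=0$.

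But $\widehat{b^2}$ is $1-e^{-i\xi}$ times the Fourier series of $b^2$. That series is the normalized convolution of the series of $b$ with itself, so it is positive at $\xi_0$. This contradicts $\xi_0\in\operatorname{supp}\sigma$. $\square$

## 3. Main results

We begin with the divergence theorem.

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth Banach space containing an isometric copy of $\ell^q(Z)$, where $1<q<\infty$, $Z\ne\{0\}$, and either $q\ne2$ or $Z$ is not a Hilbert space. Assume that $\{r_n\}$ satisfies* (R) *and $\sum\theta_n^2<\infty$. Then there are a linear maximal monotone operator $A\subset E\times E^*$ and $x_0\in E$ such that the sequence* (1.1) *has no strongly convergent subsequence.*

*Proof.* Replace $Z$ by a line if $q\ne2$, and by a non-Euclidean plane if $q=2$. Then Lemmas 2.5 and 2.6 apply. Fix a unit vector $e\in Z$.

The letter $d$ denotes a finitely supported real sequence $(d_n)_{n\ge1}$. Put $s_n=d_1+\dots+d_n$, and $d_n=s_n=0$ for $n\le0$. For a sequence $w=(w_n)_{n\ge0}$ in $\ell^q(Z)$ and positive numbers $\rho_n$, define
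$$X_w(d)=\sum_{n\ge1}d_nw_n,\qquad Y_w(d)=\sum_{n\ge1}d_n\frac{\Psi w_{n-1}-\Psi w_n}{\rho_n},\qquad Q_w(d)=\langle X_w(d),Y_w(d)\rangle.$$
The form $Q_w$ is additive over $\ell^q$-direct sums. Replacing $w$ by $cw$, $c>0$, multiplies it by $c^q$.

For $0<\eta\le\frac12$, call $\rho$ *$\eta$-admissible* if
$$\rho_n=\lambda_nr_n,\qquad|\lambda_n-1|\le\eta,\qquad|\lambda_{n+1}-\lambda_n|\le\theta_n^2\qquad(n\ge1).$$
This freedom will be used to pass from $\Psi$ to $J$. The constants in $\lesssim$ and $\asymp$ never depend on $n$, $d$ or the admissible $\rho$. Put $\kappa_n=\theta_n/t_n=\theta_n^2/r_n$. The argument has six steps.

**Step 1.** Show that the step sizes vary slowly.

By (R), $r_m\le r_n\le r_mt_n/t_m$ for $m\le n$. Since $\theta_n\to0$, consecutive terms of each of $t_n,r_n,\theta_n,\kappa_n$ have ratio tending to 1. Also
$$|\rho_{n+1}-\rho_n|\lesssim r_n\theta_n,\qquad\kappa_n-\kappa_{n+1}\ge\theta_n\Big(\frac1{t_n}-\frac1{t_{n+1}}\Big)=\kappa_n\theta_{n+1}. \tag{3.1}$$

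Fix a large $L$, to be specified in Step 2, and write $m\sim n$ if $1/L\le t_m/t_n\le L$. For such indices $\theta_m\asymp\theta_n$ and $\kappa_m\asymp\kappa_n$, and $\sum_{m\sim n}\theta_m\le L^2$. Put $\bar s_n=\sum_{m\sim n}\theta_m|s_m|$. The Cauchy–Schwarz inequality gives
$$\sum\kappa_n\bar s_n^2\lesssim\sum\kappa_ns_n^2,\qquad\sum\theta_n\kappa_n\bar s_n^2\lesssim\sum\theta_n\kappa_ns_n^2. \tag{3.2}$$

**Step 2.** Show that there are $c_0,K_0>0$ with the following property. For every admissible $\rho$ there is a sequence $w^1$, each of whose coordinates is nonzero for only finitely many $n$, such that
$$\|w^1_n\|^q=c_0\quad(n\ge0),\qquad Q_{w^1}(d)\ge-K_0\sum\theta_n\kappa_ns_n^2. \tag{3.3}$$

Take $g$ from Lemma 2.5, and put $c_0=g(0)$ and $G(t',t)=g(\log(t/t'))$. With $\tau=\log(t/t')$ we have
$$\partial_tG(t',t)=(t't)^{-1/2}e^{-\tau/2}g'(\tau),$$
so this kernel is antisymmetric in $(t',t)$.

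Let $\tilde t_n=r_1+\rho_1+\dots+\rho_n$ for $n\ge0$. Then $\tilde t_{n-1}\asymp\tilde t_n\asymp t_n$ for $n\ge1$. By (2.2),
$$G(\tilde t_m,\tilde t_n)=\sum_{j\in\mathbb Z}\int_\Omega\int_j^{j+1}\big\langle a_\omega(\log\tilde t_m-u),\Psi a_\omega(\log\tilde t_n-u)\big\rangle\,du\,d\omega .$$
For each $j$, only finitely many pairs $(m,n)$ give a nonzero integrand. Use Lemma 2.3 to replace the $j$-th integral by a finite sum, simultaneously for these pairs. A point $(\omega,u)$ of mass $c$ defines the coordinate $c^{1/q}a_\omega(\log\tilde t_n-u)$. Together these coordinates form a sequence $w^1$ with
$$\langle w^1_m,\Psi w^1_n\rangle=G(\tilde t_m,\tilde t_n).$$
In particular $\|w_n^1\|^q=c_0$.

Expand $G(\tilde t_m,\tilde t_{n-1})$ about $\tilde t_n$ by Taylor's formula. The first-order term contributes nothing to $Q_{w^1}$, by antisymmetry. Thus
$$Q_{w^1}(d)=\sum_nd_n\rho_nP_n,\qquad P_n=\int_0^1(1-u)P(\tilde t_n-u\rho_n)\,du,$$
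where
$$P(t)=\sum_md_m\,\partial_t^2G(\tilde t_m,t).$$

Put $\gamma=g''-g'$. Let $s(u)=s_m$ on $[\tilde t_m,\tilde t_{m+1})$, and $s(u)=0$ for $u<\tilde t_1$. Integration by parts gives
$$P(t)=t^{-2}\sum_md_m\gamma\big(\log(t/\tilde t_m)\big)=t^{-2}\int_0^\infty s(u)\,\gamma'\big(\log(t/u)\big)\frac{du}u.$$
The function $\gamma'$ has compact support and is smooth except for a possible jump at 0. Choose $L$ large in terms of this support. Then, for almost all $t\in[\tilde t_{n-1},\tilde t_{n+1}]$,
$$|P(t)|\lesssim t_n^{-2}\bar s_n,\qquad|P'(t)|\lesssim t_n^{-3}\big(|s_{n-1}|+|s_n|+\bar s_n\big). \tag{3.4}$$
Together with (3.1), this yields
$$|\rho_nP_n-\rho_{n+1}P_{n+1}|\lesssim\theta_n\kappa_n\big(|s_{n-1}|+|s_n|+\bar s_n\big).$$
Since $P_n=0$ for large $n$, summation by parts gives $Q_{w^1}(d)=\sum_ns_n(\rho_nP_n-\rho_{n+1}P_{n+1})$. Now (3.3) follows from (3.2).

**Step 3.** Show that there are a bounded sequence $w^2$, independent of $\rho$, and positive constants $\eta,c_1,K_1,N$ such that $\big|\|w^2_{n+1}\|^q-\|w^2_n\|^q\big|\lesssim\theta_n^2$ and, for all $\eta$-admissible $\rho$,
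$$Q_{w^2}(d)\ge K_0\sum\theta_n\kappa_ns_n^2+c_1\sum\kappa_nd_n^2-K_1\sum_{n\le N}d_n^2. \tag{3.5}$$

Take the profile $z$ of Lemma 2.6. Put
$$c=\min S_z>0,\qquad p_k=\sum_j\langle u_j,v_k\rangle,\qquad K=c+\sum_kp_k.$$
Since $\sum_kp_k=\langle z_--z_+,\Psi z_--\Psi z_+\rangle\ge0$, we have $K>0$. With $\theta_n=0$ for $n\le0$, define
$$\nu_m=K\theta_m^2-\sum_kp_k\theta_{m-k}^2\qquad(m\geq1).$$
By Step 1, $\nu_m/\theta_m^2\to c$. Replace the finitely many nonpositive $\nu_m$ by 1.

Let $w^2$ be the direct sum of the following sequences, indexed by $i\ge0$:

* (a) for each $n\ge1$, the sequence $\theta_n^{2/q}z_{i-n}$;
* (b) for each $m\ge1$, the sequence equal to $\nu_m^{1/q}e$ for $i<m$ and to 0 for $i\ge m$.

Since $\sum\theta_n^2<\infty$, this is a bounded sequence in $\ell^q(Z)$. Between times $n$ and $n+1$, only the summands whose labels are within a fixed distance of $n$ change. This proves the assertion about norms.

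We have $\sum_id_iz_{i-n}=\sum_js_{n+j}u_j+(\sum_id_i)z_+$ and $\langle z_+,v_k\rangle=0$. Hence
$$Q_{w^2}(d)=\sum_{n\ge1}\theta_n^2\sum_{j,k}\langle u_j,v_k\rangle\frac{s_{n+j}d_{n+k}}{\rho_{n+k}}+\sum_m\nu_m\frac{s_{m-1}d_m}{\rho_m}, \tag{3.6}$$
where terms with $n+k\le0$ are omitted.

Write $s_{n+j}=s_{n+k-1}+(s_{n+j}-s_{n+k-1})$, and use $2s_{m-1}d_m=s_m^2-s_{m-1}^2-d_m^2$. Up to a form in finitely many variables with uniformly bounded coefficients, (3.6) becomes
$$\frac K2\sum_m\Big(\frac{\kappa_m}{\lambda_m}-\frac{\kappa_{m+1}}{\lambda_{m+1}}\Big)s_m^2+\mathcal L(d),$$
where
$$\mathcal L(d)=\sum_{n\ge1}\theta_n^2\sum_{j,k}\langle u_j,v_k\rangle\frac{(s_{n+j}-s_{n+k-1})d_{n+k}}{\rho_{n+k}}-\frac K2\sum_m\frac{\kappa_m}{\lambda_m}d_m^2.$$
By (3.1) and admissibility, the bracket multiplying $s_m^2$ is at least $\theta_m\kappa_m/2$ for large $m$.

In the variables $\sqrt{\kappa_m}\,d_m$, the form $\mathcal L$ has a banded matrix. By Step 1, its entries at index $m$ differ by $O(\eta)+o(1)$, as $m\to\infty$, from those of the translation-invariant form obtained by replacing every $\theta_n,\rho_n,\kappa_n,\lambda_n$ by 1. The form $\sum_m(s_{m+i}-s_{m-1})d_m$ has Fourier symbol $D_i+\frac12$ for every $i\in\mathbb Z$. Therefore the symbol of this translation-invariant form is
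$$S_z+\frac12\sum_kp_k-\frac K2=S_z-\frac c2\ge\frac c2.$$
For small $\eta$, it follows that $\mathcal L(d)\ge\frac c4\sum\kappa_md_m^2$, up to a uniformly bounded form in finitely many variables. Multiplying $w^2$ by a large constant gives (3.5).

**Step 4.** Show that, after decreasing $\eta$, there is a sequence $w^3$ with finitely many coordinates, independent of $\rho$ and eventually zero, such that
$$Q_{w^3}(d)\ge K_1\sum_{n\le N}d_n^2-c_1\kappa_{N+1}d_{N+1}^2. \tag{3.7}$$

First let $\rho=r$. We prove by induction on $j\geq0$ that, for any $B,\varepsilon>0$, there is such a sequence, vanishing after time $j$, whose form is at least $B\sum_{n\le j}d_n^2-\varepsilon d_{j+1}^2$. For $j=0$ take the zero sequence.

Let $j\ge1$ and $\beta>0$. Define positive numbers backwards by
$$a_j=1,\qquad a_{n-1}^{q-1}=a_n^{q-1}+\beta r_na_n\quad(1\le n\le j),$$
and put $a_n=0$ for $n>j$. With $\ell=\sum_{n\le j}a_nd_n$, the form of the sequence $(a_ne)$ is
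$$\ell\Big(\beta\ell+\frac{d_{j+1}}{r_{j+1}}\Big)\ge\frac\beta2\ell^2-\frac{d_{j+1}^2}{2\beta r_{j+1}^2}.$$
For large $\beta$ this is at least $(B+1)d_j^2-B'\sum_{n<j}d_n^2-\varepsilon d_{j+1}^2$, for some $B'\geq0$. Add the sequence for $j-1$ with constants $B+B'$ and 1. This completes the induction.

Take $j=N$, $B=K_1+1$ and $\varepsilon=c_1\kappa_{N+1}/2$. The resulting form involves only $d_1,\dots,d_{N+1}$, and it depends continuously on $\rho_1,\dots,\rho_{N+1}$. So (3.7) holds when $\eta$ is small.

**Step 5.** Show that the pieces can be adapted to the normalized duality mapping.

For $M>0$ and $n\geq0$ put
$$\lambda_n=\Big(1+M^{-q}\big(c_0+\|w^2_n\|^q+\|w^3_n\|^q\big)\Big)^{(q-2)/q}.$$
By Steps 3 and 4, the sequence $\rho_n=\lambda_nr_n$ is $\eta$-admissible when $M$ is large. Fix such an $M$, and only now choose $w^1$ for this $\rho$. Let
$$w_n=w^1_n\oplus w^2_n\oplus w^3_n\oplus Me\in\ell^q(Z).$$
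The constant summand contributes nothing to the form. Adding (3.3), (3.5) and (3.7) gives $Q_w\ge0$.

Since $\|w_n^1\|^q=c_0$, we have $\lambda_n=(\|w_n\|/M)^{q-2}$. Hence $x_n:=\lambda_nw_n$ satisfies $Jx_n=M^{2-q}\Psi w_n$. For finitely supported $(b_n)$, put $d_n=\lambda_nb_n$. Then
$$\Big\langle\sum b_nx_n,\ \sum b_n\frac{Jx_{n-1}-Jx_n}{r_n}\Big\rangle=M^{2-q}Q_w(d)\ge0. \tag{3.8}$$

**Step 6.** Show that $\{x_n\}$ is a divergent proximal sequence in $E$.

The duality mapping of $E$ restricts to that of any closed subspace, so (3.8) also holds in $E$. Thus the pairs $\big(x_n,(Jx_{n-1}-Jx_n)/r_n\big)$, $n\geq1$, span a monotone linear subspace. Extend it to $A$ by Lemma 2.4. By (2.1), the sequence $\{x_n\}$ satisfies (1.1).

The component $\lambda_nw_n^1$ tends to zero in every coordinate, while its norm is at least $c_0^{1/q}/2$. So no subsequence of $\{x_n\}$ converges strongly. $\square$

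The next theorem shows that the summability assumption is sharp.

**Theorem 3.2.** *Let $E$ be uniformly convex and uniformly smooth, and either 2-uniformly convex or 2-uniformly smooth. Let $A$ be an odd maximal monotone operator. If $\{r_n\}\subset(0,\infty)$ is nondecreasing and $\sum\theta_n^2=\infty$, then* (1.1) *converges strongly to a zero of $A$. If $A$ is linear, the limit is $\Pi_{A^{-1}0}x_0$.*

*Proof.* Put $a_n=(Jx_{n-1}-Jx_n)/r_n\in Ax_n$ and $e_n=r_n\langle x_n,a_n\rangle$. Oddness and monotonicity give $e_n\ge0$, and a direct computation gives
$$\|x_{n-1}\|^2-\|x_n\|^2=\phi(x_n,x_{n-1})+2e_n. \tag{3.9}$$
So $\|x_n\|$ is nonincreasing and $\sum e_n<\infty$. By Lemma 2.2, either $\sum\|x_n-x_{n-1}\|^2$ or $\sum\|Jx_n-Jx_{n-1}\|^2$ is finite.

**Step 1.** Show that $Jx_n$ is almost constant on some intervals over which $t_n$ doubles.

Let $n_0=1$, and let $n_{k+1}$ be the least $n$ with $t_n\ge2t_{n_k}$. Put $I_k=\{n:n_k<n\le n_{k+1}\}$. Since $(|I_k|-1)r_{n_k}<t_{n_k}$, we have $|I_k|\le2/\theta_{n_k}$.

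The terms $\theta_n$ with $n_{k-1}<n<n_k$ have sum at most 1. Each of them is at most $\min\{1,r_{n_k}/t_{n_{k-1}}\}\le3\theta_{n_k}$. Therefore
$$\sum_{n\in I_{k-1}}\theta_n^2\le4\theta_{n_k}\le8/|I_k|,$$
and so $\sum1/|I_k|=\infty$.

It follows that, for any square-summable sequence $b_n\geq0$,
$$\liminf_k\Big(\sum_{I_k}b_n\Big)^2\le\liminf_k|I_k|\sum_{I_k}b_n^2=0.$$
Apply this to the square-summable increments found above, and use the uniform continuity of $J$ if necessary. We obtain
$$\liminf_k\varepsilon_k=0,\qquad\varepsilon_k:=\max_{n_k\le n\le n_{k+1}}\|Jx_n-Jx_{n_{k+1}}\|.$$

**Step 2.** Show that $\{x_n\}$ is a Cauchy sequence.

By oddness, $\langle x_n+x_i,a_n+a_i\rangle\ge0$. Multiply by $r_i$ and sum over $m<i\le n$. Since
$$\phi(x_n,x_m)=\|x_m\|^2-\|x_n\|^2-2\sum_{m<i\le n}r_i\langle x_n,a_i\rangle,$$
we get
$$\tfrac12\phi(x_n,x_m)\le\delta_m+\frac{t_ne_n}{r_n}+\sum_{m<i\le n}r_i\langle x_i,a_n\rangle, \tag{3.10}$$
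where $\delta_m=\frac12(\|x_m\|^2-\lim\|x_n\|^2)+\sum_{i>m}e_i\to0$.

For $n_k\ge m$, telescoping gives
$$\sum_{n\in I_k}r_n\sum_{m<i\le n}r_i\langle x_i,a_n\rangle=\sum_{m<i\le n_{k+1}}r_i\big\langle x_i,Jx_{\max(i-1,n_k)}-Jx_{n_{k+1}}\big\rangle\le t_{n_{k+1}}\|x_0\|\varepsilon_k.$$
Also $\sum_{I_k}r_n\ge t_{n_{k+1}}/2$. So the average of the right side of (3.10) over $I_k$, with weights $r_n$, is at most $\delta_m+2\sum_{I_k}e_n+2\|x_0\|\varepsilon_k$.

Add the averaged inequalities for two indices $m,m'$ and use Step 1. This yields
$$\inf_n\big(\phi(x_n,x_m)+\phi(x_n,x_{m'})\big)\le2\delta_m+2\delta_{m'}.$$
By Lemma 2.1, $\|x_m-x_{m'}\|\to0$ as $m,m'\to\infty$.

**Step 3.** Show that the limit $\bar x$ is as stated.

Since $r_n\ge r_1$, we have $a_n\to0$, and hence $0\in A\bar x$. Suppose that $A$ is linear and $z\in A^{-1}0$. Then $\langle x_n+tz,a_n\rangle\ge0$ for all real $t$, so $\langle z,a_n\rangle=0$. Thus $Jx_0-J\bar x$ annihilates $A^{-1}0$, which means that $\bar x=\Pi_{A^{-1}0}x_0$. $\square$

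**Corollary 3.3.** *Let $E=L^p(\mu)$ be infinite-dimensional, with $1<p<\infty$ and $p\ne2$, and let $\{r_n\}$ satisfy* (R). *Then* (1.1) *converges strongly for every linear maximal monotone operator and every initial point if and only if*
$$\sum_{n=1}^\infty\Big(\frac{r_n}{r_1+\dots+r_n}\Big)^2=\infty .$$

*Proof.* The space $E$ contains $\ell^p$ isometrically, so Theorems 3.1 and 3.2 both apply. $\square$

For $r_n=\exp(n^\beta)$ with $0\le\beta\le1$, we have $\theta_n\asymp n^{\beta-1}$. This gives the threshold $\beta=1/2$ stated in the introduction.

**Remark 3.4.** We recall why $\inf r_n>0$ suffices for linear $A$ in a Hilbert space. The resolvents are commuting linear contractions that fix $A^{-1}0$, and the space is the orthogonal sum of $A^{-1}0$ and $\overline{\operatorname{ran}A}$. Put $W_n=J_{r_n}\cdots J_{r_1}$. If $x\in Ay$, then $W_nx=(W_{n-1}y-W_ny)/r_n$, and this tends to zero by (3.9). The assertion follows by density.

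## 4. Applications

We first return to the equilibrium problem in (1.2). Let $C$ be closed and convex. The usual assumptions on $f:C\times C\to\mathbb R$ are that $f(x,x)=0$, that $f(x,y)+f(y,x)\le0$, that $f$ is upper hemicontinuous in $x$, and that $f$ is convex and lower semicontinuous in $y$. Under these assumptions, $T_rx$ is the unique $z\in C$ such that
$$f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0\qquad\text{for all }y\in C;$$
see [16]. They hold for $f(x,y)=b(x,y-x)$ whenever $b$ is a bounded bilinear form with $b(x,x)\ge0$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1 with $q\ge2$. Then there are a closed subspace $C\subset E$, a bounded bilinear form $b$ on $C$ with $b(x,x)\geq0$, and $x_0\in C$ with the following property. For $f(x,y)=b(x,y-x)$, the sequence $x_n=T_{r_n}x_{n-1}$ does not converge strongly.*

*Proof.* Keep the notation of the proof of Theorem 3.1, and put $|d|_*^2=\sum\kappa_ns_n^2$. We claim that
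$$|\langle X_w(d'),Y_w(d)\rangle|\lesssim|d|_*|d'|_* .$$
For $w^2$, this follows from the bilinear version of (3.6), because $d_n=s_n-s_{n-1}$ and $\theta_n^2/\rho_n\asymp\kappa_n$. For $w^3$, only finitely many variables occur.

For $w^1$, the expression equals $-\sum_nd_n\int_0^1R(\tilde t_n-u\rho_n)\,du$, where $R(t)=\sum_md'_m\partial_tG(\tilde t_m,t)$. The derivative $R'$ is the function $P$ formed with $d'$. Summation by parts and (3.4) bound the expression by a multiple of $\sum\kappa_n|s_n|\bar s'_n$, where $\bar s_n'$ is formed with $d'$. The claim now follows from (3.2).

The coordinates of $X_w(d)$ of type (b) in Step 3 are a fixed multiple of $\nu_m^{1/q}s_{m-1}e$. Since $q\ge2$ and $\sum\theta_n^2<\infty$, Hölder's inequality gives
$$|d|_*^2\lesssim\sum\theta_n^2s_n^2\lesssim\Big(\sum\theta_n^2|s_n|^q\Big)^{2/q}\lesssim\|X_w(d)\|^2.$$
Hence $b(X_w(d),X_w(d'))=M^{2-q}\langle X_w(d'),Y_w(d)\rangle$ extends to a bounded bilinear form on $C=\overline{\operatorname{span}}\{x_n:n\ge1\}$, and $b(x,x)\ge0$.

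For $y\in C$ we have $r_nb(x_n,y)=\langle y,Jx_{n-1}-Jx_n\rangle$. Therefore $x_n=T_{r_n}x_{n-1}$. Replacing $x_0$ by $\Pi_Cx_0$ does not change $Jx_0$ on $C$, and so does not change $x_1$. $\square$

Thus, in $L^p[0,1]$ with $2<p<\infty$, the projection in (1.2) cannot be omitted even when $T_i=I$, $r_n=1$, $\alpha_n=0$, and the equilibrium problem comes from a bounded bilinear form on a subspace.

The operator in Theorem 3.1 is allowed to be multivalued. In $\ell^p$ this can be avoided.

**Theorem 4.2.** *Let $1<p<\infty$, $p\ne2$, and let $\{r_n\}$ satisfy* (R) *and $\sum\theta_n^2<\infty$. Then* (1.1) *fails to converge strongly for some initial point and some densely defined, single-valued, linear maximal monotone operator on $\ell^p$.*

*Proof.* Take $Z=\mathbb R$ and $q=p$, and identify the coordinates of $w$ with those of $\ell^p$. Let $\Gamma$ be the set of coordinates of type (b) with $m\ge2$. Let $V$ be the space of finitely supported vectors that vanish on $\Gamma$.

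Each coordinate of $w_n$ changes only finitely often. So, for $v\in V$, the number $\langle v,Y_w(d)\rangle$ is a fixed finite linear combination of the $s_n$. It therefore equals $\langle X_w(d),Bv\rangle$ for a unique finitely supported functional $Bv$ carried by $\Gamma$. The map $B$ is linear, and $\langle v,Bv\rangle=0$.

The pairs
$$\big(X_w(d)+v,\ M^{2-q}(Y_w(d)-Bv)\big)$$
form a linear subspace on which the duality pairing equals $M^{2-q}Q_w(d)\ge0$. Its domain is dense, because $X_w(d)$ can take any finitely supported values on $\Gamma$.

Extend this subspace to $A$ by Lemma 2.4. By monotonicity, $A0$ annihilates the domain, so $A$ is single-valued. The sequence of Theorem 3.1 still satisfies (2.1). $\square$

Finally, we obtain a characterization of Hilbert spaces.

**Theorem 4.3.** *Let $Z\neq\{0\}$ be uniformly convex and uniformly smooth, and let $r>0$. The iterates $J_r^nx$ converge strongly in $\ell^2(Z)$ for every linear maximal monotone operator and every $x$ if and only if $Z$ is isometric to a Hilbert space.*

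*Proof.* The space $\ell^2(Z)$ is uniformly convex and uniformly smooth. Constant steps satisfy (R) with $\theta_n=1/n$. Apply Theorem 3.1 and Remark 3.4. $\square$

**Remark 4.4.** Taking $Z=(\mathbb R^2,\|\cdot\|_p)$ with $p\neq2$ close to 2 answers Question 3. We do not claim that $\sum\theta_n^2=\infty$ is necessary without (R), or that bounded counterexamples exist in $L^p$ for $p<2$.
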